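# A short proof of stability and decay for perturbed homogeneous time delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time delay systems whose leading part is locally Lipschitz, homogeneous of degree $\mu>1$, and asymptotically stable at zero delay. The perturbation has order $\sigma$, and its bounded coefficient has either a bounded integral, with $\sigma>(\mu+1)/2$, or uniform zero mean, with $\sigma\ge\mu$. We reprove local asymptotic stability, with explicit estimates of the attraction region and of the solutions. The proof uses one integration by parts, Gronwall's inequality and a geometric progression. It needs no Lyapunov function or functional. Its radius of attraction may be smaller than that of Portilla, Alexandrova and Mondié. Their exact constants are recovered in an appendix, by a shortened calculation with their functional.

## I. Introduction

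A homogeneous system of degree greater than one moves slowly near its equilibrium, so its local stability tolerates both delays and oscillating perturbations. Aleksandrov, Zhabko and Aleksandrova [2], [3] proved this by the Razumikhin method. Their argument takes a smooth Lyapunov function from the converse theorem for homogeneous systems [4], adds a time-dependent correction as in [5], and checks the Razumikhin condition. A further comparison argument gives the decay rate.

Portilla, Alexandrova and Mondié [1] built a Lyapunov–Krasovskii functional from the same ingredients, and deduced stability and explicit estimates with the help of [6]–[8]. Both methods were later applied to distributed delays [9].

The system in question is

$$\dot x(t)=f(x(t),x(t-h))+B(t)Q(x(t),x(t-h)),\qquad t\ge0, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $h>0$. The function $f$ is locally Lipschitz, and $f(rx_1,rx_2)=r^\mu f(x_1,x_2)$ for all $r>0$, where $\mu>1$. The matrix $B$ is continuous, and $\|B(t)\|\le\hat b$. The function $Q$ is of class $C^1$, and whenever $\|x_1\|,\|x_2\|\le r$,

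$$\|Q\|\le pr^\sigma,\qquad \|\partial_1Q\|+\|\partial_2Q\|\le qr^{\sigma-1}. \tag{2}$$

Here $\partial_j$ denotes the derivative in $x_j$. These are the assumptions of [1], except that $f$ need not be differentiable.

**Theorem 1** (cf. [1]–[3]). *Let the trivial solution of*

$$\dot y=f(y,y) \tag{3}$$

*be asymptotically stable, and let one of the following conditions hold:*

*(a) $\int_0^tB(s)\,ds$ is bounded, and $\sigma>(\mu+1)/2$;*

*(b) $T^{-1}\int_t^{t+T}B(s)\,ds\to0$ as $T\to\infty$, uniformly in $t\ge0$, and $\sigma\ge\mu$.*

*Then the trivial solution of (1) is asymptotically stable. Moreover, there are $\delta,\Delta,\hat c_2>0$ such that every solution with initial function $\|\varphi\|_h<\Delta$ exists for all $t\ge0$, stays in the ball of radius $\delta$, and satisfies*

$$\|x(t,\varphi)\|\le \hat c_1\|\varphi\|_h\left[1+\hat c_2\|\varphi\|_h^{\mu-1}t\right]^{-\frac1{\mu-1}},\qquad \hat c_1=\frac\delta\Delta. \tag{4}$$

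Our purpose is to prove this theorem, with explicit constants, directly from the stability of (3). A solution of (3) of size $r$ shrinks by a fixed factor in a time of order $r^{1-\mu}$. During that time, the delay and the perturbation displace it by only a small fraction of $r$. Hence the solution of (1) shrinks too, and repeating the step gives (4). This one argument covers both cases and all the conclusions.

The strategy comes from averaging theory. Averaging of slow delay equations is classical [10]. Peuteman and Aeyels [11] showed that, for homogeneous equations, small amplitude can replace fast oscillation. Deducing stability from closeness of trajectories on finite intervals is the approach of Moreau and Aeyels [12], which is the nearest to ours in method; see also [13] for delay equations. Our contribution is the estimate in Lemma 1, which makes this approach work for (1). It includes the range $\sigma<\mu$, where the perturbation can be larger than the leading term.

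The values of the constants in (4) depend on the proof. Ours attains every pair $\hat c_1,\hat c_2$ of [1], but with a different and possibly smaller $\Delta$. The Appendix proves (4) with exactly the constants of [1], including $\Delta$. For that statement we do not avoid the functional of [1], and only shorten its analysis. The proof of Theorem 1 is independent of the Appendix.

Section II restates the assumptions as inequalities. Section III compares (1) with (3), and Section IV deduces the estimates. Section V treats the example of [1].

## II. Preliminaries

We use the Euclidean norm and the induced matrix norm. Initial functions are continuous on $[-h,0]$, with $\|\varphi\|_h=\max_s\|\varphi(s)\|$, and $x_t(s)=x(t+s)$ for $s\in[-h,0]$. By the method of steps, solutions of (1) are unique and can be continued as long as they remain bounded.

By scaling from the unit ball, there are $m,\lambda>0$ such that, for arguments of norm at most $r$,

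$$\|f(x_1,x_2)\|\le mr^\mu,\qquad \|f(x_1,x_2)-f(y_1,y_2)\|\le\lambda r^{\mu-1}\max_j\|x_j-y_j\|. \tag{5}$$

In both cases of Theorem 1,

$$\Bigl\|\int_s^tB(s')\,ds'\Bigr\|\le l+\omega(t-s),\qquad 0\le s\le t. \tag{6}$$

In case (a), take $\omega=0$ and $l=2\sup_t\|\int_0^tB\|$. In case (b), any $\omega>0$ is allowed: the averages of $B$ over intervals longer than some $T_\omega$ have norm at most $\omega$, and we take $l=\hat bT_\omega$.

Since (3) is asymptotically stable, there is $c\ge2$ such that its solutions with $\|y(0)\|\le1/c$ remain in the ball of radius $1/2$ and tend to zero. By stability, continuous dependence and compactness, this convergence is uniform. Thus all these solutions satisfy $c\|y(\tau)\|\le1/2$ for a common $\tau>0$.

If $y(t)$ solves (3), so does $ry(r^{\mu-1}t)$. Therefore, with $N(x)=c\|x\|$, $\Lambda=c$ and $\kappa=1/2$, we have

$$\|x\|\le N(x)\le c\|x\|,\qquad |N(x)-N(x')|\le\Lambda\|x-x'\|, \tag{7}$$

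and, for every $r>0$ and every solution of (3),

$$N(y(0))\le r\quad\Longrightarrow\quad \sup_{t\ge0}\|y(t)\|\le\kappa r,\qquad N\bigl(y(\tau r^{1-\mu})\bigr)\le\kappa r. \tag{8}$$

Only (7) and (8), with $0<\kappa<1$, are used below. Note that (7) implies $\Lambda\ge1$. The choice just made suffices for Theorem 1; another choice will help to compute the constants.

## III. Comparison with the delay free system

For $r>0$, put

$$T=\tau r^{1-\mu},\qquad u=mr^{\mu-1}+\hat bpr^{\sigma-1},$$

$$E(r)=e^{\lambda\tau}\Bigl[(2+\lambda\tau)hu+(l+\omega T)(p+qTu)r^{\sigma-1}\Bigr].$$

By (2) and (5), $\|\dot x(t)\|\le ru$ whenever $\|x_t\|_h\le r$.

**Lemma 1.** *Let $0\le t_0\le t_1\le t_0+T$. Let $x$ and $y$ solve (1) and (3) on $[t_0,t_1]$, with $y(t_0)=x(t_0)$. If $\|x\|\le r$ on $[t_0-h,t_1]$ and $\|y\|\le r$ on $[t_0,t_1]$, then*

$$\|x(t)-y(t)\|\le rE(r),\qquad t\in[t_0,t_1].$$

*Proof.* We bound the integral from $t_0$ to $t$ of

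$$d(s)=\dot x(s)-f(x(s),x(s)).$$

Since $\|d\|\le2ru$, the times $s\le t_0+h$ contribute at most $2hru$. For $s\ge t_0+h$, write

$$d(s)=\bigl[f(x(s),x(s-h))-f(x(s),x(s))\bigr]+B(s)G(s),\qquad G(s)=Q(x(s),x(s-h)).$$

At these times $\|x(s)-x(s-h)\|\le hru$. By (5), the bracket contributes at most $T\lambda r^{\mu-1}hru=\lambda\tau hru$.

At these times $G$ is also of class $C^1$, with $\|G\|\le pr^\sigma$ and $\|\dot G\|\le qr^\sigma u$. Put $J(s)=\int_{t_0+h}^sB$. Integration by parts and (6) give

$$\Bigl\|\int_{t_0+h}^tBG\,ds\Bigr\|=\Bigl\|J(t)G(t)-\int_{t_0+h}^tJ\dot G\,ds\Bigr\|\le(l+\omega T)(p+qTu)r^\sigma.$$

The three contributions add up to $re^{-\lambda\tau}E(r)$. Since $\dot x-\dot y=d+f(x,x)-f(y,y)$,

$$\|x(t)-y(t)\|\le re^{-\lambda\tau}E(r)+\lambda r^{\mu-1}\int_{t_0}^t\|x(s)-y(s)\|\,ds.$$

Gronwall's inequality finishes the proof, because $r^{\mu-1}T=\tau$. ∎

When $E(r)$ is expanded, the terms without $\omega$ are nonnegative multiples of

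$$r^{\mu-1},\qquad r^{\sigma-1},\qquad r^{2\sigma-\mu-1}.$$

All three exponents are positive in both cases. The other terms are nonnegative multiples of $\omega r^{\sigma-\mu}$ and $\omega r^{2(\sigma-\mu)}$, with coefficients independent of $l$. They occur only in case (b), where $\sigma\ge\mu$.

Thus $E$ is nondecreasing, and it can be made arbitrarily small by choosing first $\omega$ and then $r$. Fix any $\theta\in(\kappa,1)$, and choose $\omega$ and $\delta>0$ so that

$$2\Lambda E(\delta)\le\theta-\kappa,\qquad h\delta^{\mu-1}\le\tau. \tag{9}$$

**Lemma 2.** *Let $0<r\le\delta$ and $t_0\ge0$. If a solution of (1) satisfies $N(x)\le r$ on $[t_0-h,t_0]$, then it exists up to $t_0+T$, and*

$$\|x\|\le\theta r\ \text{ on }[t_0,t_0+T],\qquad N(x)\le\theta r\ \text{ on }[t_0+T-h,t_0+T].$$

*Proof.* Let $y$ solve (3) with $y(t_0)=x(t_0)$. By (7) and (8), $\|x_{t_0}\|_h\le r$ and $\|y(t)\|\le\kappa r$ for $t\ge t_0$. As long as $t\le t_0+T$ and $x$ has not left the ball of radius $r$, Lemma 1 gives

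$$\|x(t)\|\le\kappa r+rE(r)\le\theta r<r.$$

So $x$ cannot reach the boundary of that ball on $[t_0,t_0+T]$. This proves existence and the first bound.

By (9), $T\ge h$. For $s\in[t_0+T-h,t_0+T]$, the bound on $\dot x$ and Lemma 1 yield

$$\|x(s)-y(t_0+T)\|\le hru+rE(r)\le2rE(r).$$

Now (7)–(9) give $N(x(s))\le\kappa r+2\Lambda rE(r)\le\theta r$. ∎

## IV. Estimates

### A. The attraction region

**Theorem 2.** *Under the assumptions of Theorem 1, let $\delta$ satisfy (9) and put $\Delta=\delta/c$. Then the trivial solution of (1) is stable, and every solution with $\|\varphi\|_h<\Delta$ stays in the ball of radius $\delta$ and tends to zero.*

*Proof.* We may assume $\varphi\ne0$. Put

$$r_j=\theta^jc\|\varphi\|_h,\qquad t_0=0,\qquad t_{j+1}=t_j+\tau r_j^{1-\mu}.$$

Then $N(\varphi(s))\le r_0<\delta$ on $[-h,0]$. By Lemma 2 and induction, $N(x)\le r_j$ on $[t_j-h,t_j]$, and

$$\|x(t)\|\le r_{j+1},\qquad t\in[t_j,t_{j+1}]. \tag{10}$$

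The claims follow, since $t_j\to\infty$, $r_j\to0$ and $r_j\le c\|\varphi\|_h$. ∎

### B. The solutions

**Theorem 3.** *In the setting of Theorem 2, estimate (4) holds for $\|\varphi\|_h<\Delta$, with*

$$\hat c_1=c=\frac\delta\Delta,\qquad \hat c_2=c^{\mu-1}\,\frac{\theta^{1-\mu}-1}{\tau}.$$

*Proof.* Let $K=(\theta^{1-\mu}-1)/\tau$. Then $r_{j+1}^{1-\mu}-r_j^{1-\mu}=K(t_{j+1}-t_j)$. Summing, we find for $t\in[t_j,t_{j+1}]$ that

$$r_{j+1}^{1-\mu}=r_0^{1-\mu}+Kt_{j+1}\ge r_0^{1-\mu}+Kt.$$

Together with (10), this is (4). ∎

Theorem 1 is proved. Lemma 2 holds for every $t_0\ge0$, so the same constants serve for any initial time, and the asymptotic stability is uniform.

### C. Computing the constants

The estimates of [1] are expressed through a given Lyapunov function of (3). Such a function can also supply our constants. Suppose that $V\in C^1$, $\gamma\ge2$ and $\alpha_0,\alpha_1,\beta,w>0$ satisfy

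$$\begin{gathered}\alpha_0\|x\|^\gamma\le V(x)\le\alpha_1\|x\|^\gamma,\qquad \|\nabla V(x)\|\le\beta\|x\|^{\gamma-1},\\ \nabla V(x)^Tf(x,x)\le-w\|x\|^{\gamma+\mu-1}.\end{gathered} \tag{11}$$

Put $c_1^*=(\alpha_1/\alpha_0)^{1/\gamma}$ and $c_2^*=(\mu-1)w/(\gamma\alpha_1)$. These numbers do not depend on $h$, $B$ or $Q$.

**Corollary 1.** *Assume (11) in addition to the hypotheses of Theorem 1. For any $0<\kappa<\theta<1$, Theorems 2 and 3 apply with*

$$c=\frac{c_1^*}\kappa,\qquad \Lambda=\frac\beta{\kappa\gamma\alpha_0},\qquad \tau=\frac{c^{\mu-1}(\kappa^{1-\mu}-1)}{c_2^*},\qquad \hat c_2=c_2^*\,\frac{\theta^{1-\mu}-1}{\kappa^{1-\mu}-1}.$$

*In particular, every pair $\hat c_1>c_1^*$, $0<\hat c_2<c_2^*$ is attained, on the ball of radius $\Delta=\delta/c$ given by (9).*

*Proof.* Take $N=\kappa^{-1}(V/\alpha_0)^{1/\gamma}$. By (11), $\|x\|/\kappa\le N(x)\le c\|x\|$, and $\|\nabla N\|\le\Lambda$ away from the origin. Hence (7) holds. Along a nonzero solution of (3),

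$$\frac d{dt}N^{1-\mu}=-\frac{\mu-1}\gamma N^{1-\mu}\frac{\dot V}V\ge c_2^*\Bigl(\frac{\|y\|}N\Bigr)^{\mu-1}\ge c_2^*c^{1-\mu}.$$

If $N(y(0))\le r$, it follows that $\|y(t)\|\le\kappa N(y(t))\le\kappa r$, and that $N^{1-\mu}\ge(\kappa r)^{1-\mu}$ at time $\tau r^{1-\mu}$. This is (8). ∎

The pairs $\hat c_1,\hat c_2$ of [1] always lie in this range; see the end of the Appendix. For $B=0$, the Razumikhin estimates in [14] approach the same limiting values.

## V. Example

The example of [1] has $\mu=\sigma=5$ and $h=10$:

$$\begin{aligned}\dot x_1(t)&=x_2^5(t)+(\cos t+\sin\sqrt2t)\,x_1^5(t-h),\\ \dot x_2(t)&=-x_1^5(t)-x_2^5(t-h)+(\cos t+\cos\sqrt2t)\,x_2^5(t).\end{aligned}$$

We may take $m=p=\hat b=2$, $\lambda=q=10$, $l=3.5$ and $\omega=0$. The function $V=(x_1^6+x_2^6)/6+\zeta x_1^5x_2$ with $\zeta=10^{-4}$, used in [1], satisfies (11) with

$$\gamma=6,\quad \alpha_0=\tfrac14\left(\tfrac16-\zeta\right),\quad \alpha_1=\tfrac16+\zeta,\quad \beta=1.415,\quad w=6.2\cdot10^{-6}.$$

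Choose $\kappa=1-2\cdot10^{-7}$ and $\theta=1-1.2\cdot10^{-7}$. Corollary 1 gives $0.081<\tau<0.082$ and $\Lambda<5.67$, so $E(r)\le440r^4$. Hence (9) holds with $\delta=2\cdot10^{-3}$, and we obtain the following constants.

| | $\delta$ | $\Delta$ | $\hat c_1$ | $\hat c_2$ |
|---|---|---|---|---|
| Reported in [1] | $10^{-3}$ | $7\cdot10^{-4}$ | $1.41$ | $6.7\cdot10^{-8}$ |
| Corollary 1 | $2\cdot10^{-3}$ | $1.58\cdot10^{-3}$ | $1.261$ | $1.48\cdot10^{-5}$ |

The second row gives a tighter bound on a larger ball. Neither row is optimised: with other parameters, the formulas of [1] admit $\delta=4\cdot10^{-3}$.

## VI. Concluding remarks

Stability, an attraction region and the algebraic decay rate all follow from one comparison between (1) and (3). The two classes of perturbations enter through the single inequality (6). Their conditions on $\sigma$ come from the exponents $2\sigma-\mu-1$ and $\sigma-\mu$ produced by the integration by parts.

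## Appendix: the exact constants of [1]

The functional below is that of [1], and the final comparison follows the idea of [2], [8]. No result of those papers is assumed. The saving is that one product estimate replaces the separate expansions of the remainder terms.

Let $\partial_1f$ exist and be continuous. Let $V\in C^2$ satisfy (11) and $\|\nabla^2V(x)\|\le\psi\|x\|^{\gamma-2}$. With sums over $j=1,2$, let

$$\begin{aligned}\|f\|&\le\textstyle\sum m_j\|x_j\|^\mu,&\qquad \|\partial_1f\|&\le\textstyle\sum\eta_j\|x_j\|^{\mu-1},\\ \|Q\|&\le\textstyle\sum p_j\|x_j\|^\sigma,& \|\partial_iQ\|&\le\textstyle\sum q_{ij}\|x_j\|^{\sigma-1},\end{aligned}$$

and take $m=m_1+m_2$, $p=p_1+p_2$, $q=\sum_{i,j}q_{ij}$. Put

$$L(t)=\int_0^{t+h}e^{-\varepsilon(t+h-s)}B(s)\,ds,$$

with $\varepsilon=0$ in case (a) and $\varepsilon>0$ in case (b). Let $\ell$ be any bound for $\|L\|$. In case (b), integration by parts and (6) allow $\ell=l+\omega/\varepsilon$, so $\varepsilon\ell$ can be made arbitrarily small.

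Fix $\alpha>1$ and $w_1,w_2>0$ with $\bar w=w_1+hw_2<w$. Write $\nu=\gamma+\mu-1$ and

$$\begin{aligned}u_j&=m_j\delta^{\mu-1}+\hat bp_j\delta^{\sigma-1},& u&=u_1+u_2,\\ g_j&=\psi m_j+\beta\eta_j+\hat b(\psi p_j+\beta q_{1j})\delta^{\sigma-\mu},\quad& g&=h(g_1+g_2)+\ell(\psi p+\beta q)\delta^{\sigma-\mu}.\end{aligned}$$

In place of (9), require the following numbers to be positive:

$$c_0=w-\bar w-\beta p\varepsilon\ell\delta^{\sigma-\mu}-ug,\qquad c_1=w_1-u_2g,\qquad c_2=w_2-ug_2,$$

$$a_1=\alpha_0-\beta h(m_1+m_2\alpha^\mu)\delta^{\mu-1}-\beta\bigl(\hat bh(p_1+p_2\alpha^\sigma)+p\ell\bigr)\delta^{\sigma-1}.$$

Finally, let $\Delta>0$ solve $A\Delta^\gamma=a_1\delta^\gamma$, and define $b$ and $\rho$, where

$$\begin{aligned}A&=\alpha_1+h(\beta m+\bar w)\Delta^{\mu-1}+\beta p(\hat bh+\ell)\Delta^{\sigma-1},\\ b&=\max\{\alpha_1+\beta hu+\beta p\ell\delta^{\sigma-1},\ \beta u_2+\bar w\delta^{\mu-1}\},\\ \rho&=\min\{c_0,c_2\}\,b^{-\nu/\gamma}\,(2\max\{1,h\})^{1-\nu/\gamma}.\end{aligned}$$

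These are the constants of [1] in factored form.

**Proposition 1** (Theorems 2 and 3 of [1]). *In this setting, let $0<\tilde\rho<\rho$ and $\hat c_2=\tilde\rho\,\frac{\mu-1}\gamma A^{(\mu-1)/\gamma}$. If $1+\hat c_2h\Delta^{\mu-1}\le\alpha^{\mu-1}$, then (4) holds for $\|\varphi\|_h<\Delta$.*

*Proof.* Write $F(t,x_1,x_2)=f(x_1,x_2)+B(t)Q(x_1,x_2)$. For the given solution, put

$$W(t,z)=\nabla V(z)^T\Bigl(\int_{t-h}^tF(s+h,z,x(s))\,ds-L(t)Q(z,z)\Bigr),$$

$$v(t)=V(x(t))+W(t,x(t))+\int_{t-h}^t\bigl(w_1+(s-t+h)w_2\bigr)\|x(s)\|^\nu ds.$$

Since $\dot L=B(t+h)-\varepsilon L$, the chain rule at $z=x(t)$ gives

$$\frac d{dt}(V+W)=\nabla V(z)^T\bigl(f(z,z)+\varepsilon LQ(z,z)\bigr)+\partial_zW\,\dot x.$$

Suppose that $\|x_t\|_h\le\delta$. Put $\xi(s)=\|x(s)\|/\delta\le1$ and $k=\min\{\mu,\sigma\}$. Then

$$\|\dot x\|\le\delta\bigl(u_1\xi(t)^k+u_2\xi(t-h)^k\bigr),$$

$$\|\partial_zW\|\le\delta^{\nu-1}\Bigl((g-hg_2)\xi(t)^{\gamma+k-2}+g_2\int_{t-h}^t\max\{\xi(t),\xi(s)\}^{\gamma+k-2}ds\Bigr).$$

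Each monomial in the product of these bounds has degree $\gamma+2k-2\ge\nu$. It is therefore at most the sum of the $\nu$-th powers of the values of $\xi$ that occur in it. The total coefficients of $\|x(t)\|^\nu$, $\|x(t-h)\|^\nu$ and $\int_{t-h}^t\|x\|^\nu$ are at most $ug$, $u_2g$ and $ug_2$, respectively. Adding the derivative of the last term of $v$, we obtain

$$\dot v\le-c_0\|x(t)\|^\nu-c_1\|x(t-h)\|^\nu-c_2\int_{t-h}^t\|x(s)\|^\nu ds. \tag{12}$$

The bound $|W|\le\beta\|z\|^{\gamma-1}\bigl(\int_{t-h}^t\|F\|\,ds+\ell p\|z\|^\sigma\bigr)$ gives, in the same way,

$$v(t)\le b\Bigl(\|x(t)\|^\gamma+\int_{t-h}^t\|x(s)\|^\gamma ds\Bigr). \tag{13}$$

By direct substitution, it also gives

$$v(0)\le A\|\varphi\|_h^\gamma,\qquad v(t)\ge a_1\|x(t)\|^\gamma\ \text{ if }\ \|x_t\|_h\le\alpha\|x(t)\|. \tag{14}$$

By (12), (13) and Hölder's inequality for a measure of total mass $1+h\le2\max\{1,h\}$, we have $\dot v\le-\rho v^{\nu/\gamma}$ whenever $v\ge0$.

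Fix $r\in(\|\varphi\|_h,\Delta)$. Let $R(t)$ be the right-hand side of (4) with $r$ in place of $\|\varphi\|_h$, and put $R(t)=R(0)$ for $t<0$. Then $R<\delta$ and $R(t-h)\le\alpha R(t)$. The function $Z=a_1R^\gamma$ satisfies $\dot Z=-\tilde\rho Z^{\nu/\gamma}$ for $t\ge0$, and $Z(0)=Ar^\gamma>v(0)$.

Initially $\|x\|<R$, since $\hat c_1^\gamma=A/a_1>1$. Suppose that equality first occurs at $t_*$. On $[0,t_*]$ we have $v<Z$, because a first contact would give $\dot v\le-\rho Z^{\nu/\gamma}<\dot Z$. But $\|x_{t_*}\|_h\le\alpha\|x(t_*)\|$, so (14) gives $v(t_*)\ge Z(t_*)$, a contradiction. Thus the solution exists and satisfies $\|x\|<R$ for all $t\ge0$. Let $r\downarrow\|\varphi\|_h$. ∎

These constants satisfy $\hat c_1^\gamma=A/a_1>\alpha_1/\alpha_0$. Also $A\le(1+h)b$, so $\hat c_2<(\mu-1)c_0/(\gamma b)<c_2^*$. They therefore lie in the range of Corollary 1.

## References

[1] G. Portilla, I. V. Alexandrova and S. Mondié, "Lyapunov–Krasovskii functionals for some classes of nonlinear time delay systems," arXiv:2105.04041, 2021.

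[2] A. Yu. Aleksandrov and A. P. Zhabko, "On the asymptotic stability of solutions of nonlinear systems with delay," *Siberian Math. J.*, vol. 53, pp. 393–403, 2012.

[3] A. Yu. Aleksandrov, E. B. Aleksandrova and A. P. Zhabko, "Asymptotic stability conditions and estimates of solutions for nonlinear multiconnected time-delay systems," *Circuits Syst. Signal Process.*, vol. 35, pp. 3531–3554, 2016.

[4] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Systems Control Lett.*, vol. 19, pp. 467–473, 1992.

[5] A. Yu. Aleksandrov, "The stability of equilibrium of non-stationary systems," *J. Appl. Math. Mech.*, vol. 60, pp. 199–203, 1996.

[6] A. P. Zhabko and I. V. Alexandrova, "Complete type functionals for homogeneous time delay systems," *Automatica*, vol. 125, 109456, 2021.

[7] I. V. Alexandrova and A. P. Zhabko, "At the junction of Lyapunov–Krasovskii and Razumikhin approaches," *IFAC-PapersOnLine*, vol. 51, no. 14, pp. 147–152, 2018.

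[8] G. Portilla, I. V. Alexandrova and S. Mondié, "Estimates for weighted homogeneous delay systems: a Lyapunov–Krasovskii–Razumikhin approach," arXiv:2101.10365, 2021.

[9] A. Aleksandrov, D. Efimov and E. Fridman, "Stability of homogeneous systems with distributed delay and time-varying perturbations," *Automatica*, vol. 153, 111058, 2023.

[10] J. K. Hale, "Averaging methods for differential equations with retarded arguments and a small parameter," *J. Differential Equations*, vol. 2, pp. 57–73, 1966.

[11] J. Peuteman and D. Aeyels, "Averaging results and the study of uniform asymptotic stability of homogeneous differential equations that are not fast time-varying," *SIAM J. Control Optim.*, vol. 37, pp. 997–1010, 1999.

[12] L. Moreau and D. Aeyels, "Trajectory-based local approximations of ordinary differential equations," *SIAM J. Control Optim.*, vol. 41, pp. 1922–1945, 2003.

[13] L. Moreau, W. Michiels, D. Aeyels and D. Roose, "Robustness of nonlinear delay equations with respect to input perturbations: a trajectory-based approach," *Math. Control Signals Systems*, vol. 15, pp. 316–335, 2002.

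[14] G. Portilla, I. V. Alexandrova, S. Mondié and A. P. Zhabko, "Estimates for solutions of homogeneous time-delay systems: comparison of Lyapunov–Krasovskii and Lyapunov–Razumikhin techniques," arXiv:2101.10139, 2021.
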